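\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\calH}{\mathcal H}
\newcommand{\calP}{\mathcal P}
\newcommand{\calW}{\mathcal W}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\newcommand{\lpsi}{\underline{\psi}}
\newcommand{\lV}{\underline{\mathcal V}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of velocity and force convergence\\
for interacting particle systems\\ with uniformly positive alignment}
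\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mean-field Cucker--Smale dynamics with compactly supported data, a
bounded and uniformly positive alignment function, and a bounded antisymmetric
force whose potential is bounded from below. The alignment function and the force
are locally Lipschitz. Daun, Happ, Jacob and Totzeck proved that the velocities
align in $L^2$ and that, if the force is also uniformly continuous, the whole
gradient of the Hamiltonian tends to zero in $L^2$. We derive both assertions from
the energy balance and one application of Taylor's formula. The proof needs neither
a uniform bound on the velocities nor Barb\u alat's lemma. We also shorten the proof
of their stability theorem under an attractivity condition, and we show by an
example that the forces need not converge without uniform continuity.
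\end{abstract}

\begin{minipage}{0.9\linewidth}
\footnotesize
\textbf{AMS classification:} 37K45, 82C22, 93A16.
\medskip

\noindent
\textbf{Keywords:} Port-Hamiltonian systems, Cucker--Smale model, mean-field
equation, long-time behaviour
\end{minipage}

\section{Introduction}

The purpose of this note is to simplify the proof of the convergence theorem of
Daun, Happ, Jacob and Totzeck \cite{DHJT}, which corrects the stability analysis
in \cite{JT}. We begin with the theorem and the idea of the new proof, and postpone
the precise notion of solution to Section~\ref{sec:model}. The dynamics is
\begin{equation}\label{eq:pde}
\partial_t f+(v-\bar v)\cdot\nabla_r f
=\nabla_v\cdot\Big(f\int\big(\psi(|r-r'|)(v-v')+\nabla\V(r-r')\big)\dd f_t(r',v')\Big),
\end{equation}
where $\bar v=\int v\dd f_0$, and its Hamiltonian is
\[
\calH(f)=\frac12\int|v-\bar v|^2\dd f(r,v)
+\frac12\iint\V(r-r')\dd f(r,v)\dd f(r',v').
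\]
The theorem concerns the two components of $\nabla\calH$, the relative velocity
and the mean-field force.

\begin{theorem}[Convergence of $\nabla\calH$, {\cite[Theorem 1.3]{DHJT}}]\label{thm:main}
Suppose that
\begin{enumerate}
\item $\V\in C^1(\R^d;\R)$ has a lower bound $\lV\in\R$, and $\nabla\V$ is
bounded, antisymmetric and locally Lipschitz;
\item $\psi\colon\R_{\ge0}\to\R$ is bounded and locally Lipschitz, and
$\psi\ge\lpsi$ for a constant $\lpsi>0$;
\item $f_0$ is a compactly supported probability measure on $\R^d\times\R^d$
with $\int r\dd f_0=0$.
\end{enumerate}
Then the solution of \eqref{eq:pde} starting from $f_0$ obeys
\begin{equation}\label{eq:vel}
\lim_{t\to\infty}\int|v-\bar v|^2\dd f_t(r,v)=0.
\end{equation}
When $\nabla\V$ is uniformly continuous, it also obeys
\begin{equation}\label{eq:force}
\lim_{t\to\infty}\int\Big|\int\nabla\V(r-r')\dd f_t(r',v')\Big|^2\dd f_t(r,v)=0.
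\end{equation}
\end{theorem}

The proof in \cite{DHJT} applies Barb\u alat's lemma twice, first to the kinetic
energy and then to the $L^2$-valued velocity. Most of the work goes into the
uniform continuity in time that the lemma requires. For the kinetic energy, it
comes from a bound on the derivative. For the force, it comes from an $L^\infty$
bound on the velocities \cite[Lemma 3.3]{DHJT}, which rests on Danskin's theorem
and on a comparison with the maximal solution of a non-Lipschitz differential
equation.

None of these steps is needed if one starts from the positions. Let $R_t$, $W_t$
and $-F_t$ be the position, the relative velocity and the force along
characteristics, viewed as elements of $L^2(f_0)$. By the energy balance, the
length $\ell(t)$ of the curve $R$ over $[t,t+1]$ tends to zero. This one quantity
controls the displacement, the effect of the alignment and, up to an error
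$\varepsilon$, the change of the force during that interval. Taylor's formula
therefore gives
\[
\Big\|W_t-\frac h2F_t\Big\|\le\frac{\varepsilon h}{2}+\frac{K}{h}\,\ell(t),
\qquad 0<h\le1,
\]
with $K$ depending on $\varepsilon$. We may always take
$\varepsilon=2\norm{\nabla\V}_\infty$, and small $h$ then yields \eqref{eq:vel}.
For uniformly continuous $\nabla\V$ we may take any $\varepsilon>0$, and $h=1$
yields \eqref{eq:force}.

Estimating derivatives by Taylor's formula is the classical device behind Landau's
inequality and the Hadamard--Littlewood three-derivatives theorem; see \cite{RW}
for Banach space versions of the latter. A first order form of it underlies the
direct proof of Barb\u alat's lemma in \cite{FW}. Working with the energy lost in
unit time is familiar from damped wave equations \cite{Nakao}. What we add is the
observation that for \eqref{eq:pde} the remainder can be estimated by $\ell(t)$,
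so that no uniform regularity in time has to be proved beforehand. The two-step
argument by uniform continuity also appears in \cite{KP}, for particles with a
bonding force, and convergence of velocities and forces for a controlled version of
the model is studied in \cite{HJT}.

Theorem~\ref{thm:main} covers $N$-particle systems, which correspond to atomic
$f_0$. It does not prevent mass from escaping to infinity
\cite[Counterexample 1.4]{DHJT}. Under an attractivity condition, however, it leads
to the following stability theorem.

\begin{theorem}[Stability, {\cite[Theorem 1.5]{DHJT}}]\label{thm:stab}
In the setting of Theorem~\ref{thm:main}, let $\nabla\V$ be uniformly continuous.
Suppose that for some $r_0\ge0$,
\begin{equation}\label{eq:attr}
\iint\nabla\V\big(R(z)-R(z')\big)\cdot\big(R(z)-R(z')\big)\dd f_0(z)\dd f_0(z')\ge0
\end{equation}
whenever $R\in L^2(f_0;\R^d)$ has mean zero and norm at least $r_0$. Put
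$E=\calH(f_0)-\lV/2$ and $m=\max\{r_0,(\int|r|^2\dd f_0)^{1/2}\}$. Then
\begin{equation}\label{eq:mom}
\int|r|^2\dd f_t(r,v)\le\frac{2\sqrt{2E}}{\lpsi}\,m
+\frac{\norm{\psi}_\infty}{\lpsi}\,m^2+\frac{2E}{\lpsi^2},\qquad t\ge0.
\end{equation}
Furthermore, $\dist_{\calP_p}(f_t,\mathcal L)\to0$ as $t\to\infty$ for each
$p\in[1,2)$, where
\[
\mathcal L=\big\{g\otimes\delta_{\bar v}\bigm| g\in\calP_2(\R^d),\
\nabla\V*g=0\text{ on }\supp g\big\}.
\]
\end{theorem}

For this theorem we keep the auxiliary functional of \cite{DHJT}, but evaluate it
at a maximum of the second moment. This removes the Gronwall argument and gives a
slightly smaller bound.\footnote{The bound printed in \cite{DHJT} has an extra
summand $m/\lpsi$ and has $\calH(f_0)-\lV$ in place of $E$. It follows from
\eqref{eq:mom} if the lower bound $\lV$ is chosen nonpositive, which is always
possible. For $\lV>0$ the factor $1/2$ in $E$ is needed: if $d=1$,
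$\V\equiv\lV=1$, $r_0=0$ and $f_0=\frac12(\delta_{(0,1)}+\delta_{(0,-1)})$, the
printed bound is zero although the particles separate.}

Section~\ref{sec:model} introduces the characteristics and derives the energy
balance. Section~\ref{sec:proofs} contains the proofs of the two theorems, followed
by a quantitative remark and by an example on the role of uniform continuity.

\section{Description of the model and notation}\label{sec:model}

From now on, hypotheses 1--3 of Theorem~\ref{thm:main} are in force. We write
$(\calP_p,\calW_p)$ for the Wasserstein space of order $p$. As in \cite{DHJT}, a
\emph{solution} is a $\calW_\infty$-continuous curve $(f_t)_{t\ge0}$ of compactly
supported probability measures that satisfies \eqref{eq:pde} in the sense of
distributions. See \cite[Section 2]{DHJT} and \cite{CCR} for well-posedness; the
arguments below apply to any solution.

We use the standard representation by characteristics
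\cite[Proposition 8.1.8]{AGS}. Let a narrowly continuous curve of probability
measures solve $\partial_tf+\nabla\cdot(bf)=0$ on $[0,T]$, where the Borel field
$b$ is locally bounded and locally Lipschitz in space, uniformly in time, and
$\int_0^T\!\int|b_t|\dd f_t\dd t<\infty$. Then $f_t$ is the push-forward of $f_0$
by the flow of $b$.

On $[0,T]$ the supports of a solution lie in a fixed ball. Hence the vector field
in \eqref{eq:pde} has these properties, is continuous and grows at most linearly.
Denoting its flow by $(R_t,\bar v+W_t)$, we have $f_t=(R_t,\bar v+W_t)_\#f_0$ and
\begin{equation}\label{eq:char}
\ddt R_t=W_t,\qquad \ddt W_t=-A_t-F_t.
\end{equation}
Here, with $z=(r,v)$ and the abbreviation $[u]=u(z)-u(z')$,
\[
A_t(z)=\int\psi(|[R_t]|)\,[W_t]\dd f_0(z'),\qquad
F_t(z)=\int\nabla\V([R_t])\dd f_0(z').
\]
These functions are continuous in $(t,z)$ and $\supp f_0$ is compact, so we may
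differentiate under integral signs. Let $\norm{\cdot}$ and
$\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2(f_0;\R^d)$. The
integrals in \eqref{eq:vel} and \eqref{eq:force} are then $\norm{W_t}^2$ and
$\norm{F_t}^2$.

Double integrals are henceforth taken with respect to $f_0\otimes f_0$. The
integrands of $A_t$ and $F_t$ change sign when $z$ and $z'$ are exchanged, so for
$u\in L^2(f_0;\R^d)$,
\begin{equation}\label{eq:sym}
\langle A_t,u\rangle=\frac12\iint\psi(|[R_t]|)\,[W_t]\cdot[u],\qquad
\langle F_t,u\rangle=\frac12\iint\nabla\V([R_t])\cdot[u].
\end{equation}
Taking $u$ constant shows that $A_t$ and $F_t$ have mean zero. By \eqref{eq:char},
$W_t$ and $R_t$ keep their initial mean zero. Note that
$\iint|[u]|^2=2\norm{u}^2$ for every $u$ of mean zero.

\begin{proposition}[energy balance, cf.\ {\cite[Theorem 4.1]{JT}}]\label{prop:energy}
With $E=\calH(f_0)-\lV/2$, we have for all $t\ge0$
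\begin{equation}\label{eq:energy}
\ddt\calH(f_t)\le-\lpsi\norm{W_t}^2,\qquad
\frac12\norm{W_t}^2+\lpsi\int_0^t\norm{W_s}^2\dd s\le E.
\end{equation}
\end{proposition}

\begin{proof}
Differentiating $\calH(f_t)=\frac12\norm{W_t}^2+\frac12\iint\V([R_t])$ and using
\eqref{eq:sym}, we get
\[
\ddt\calH(f_t)=-\langle A_t+F_t,W_t\rangle+\langle F_t,W_t\rangle
=-\frac12\iint\psi(|[R_t]|)\,|[W_t]|^2\le-\lpsi\norm{W_t}^2 .
\]
The second inequality follows by integration, since $\V\ge\lV$.
\end{proof}

\section{New proofs}\label{sec:proofs}

By \eqref{eq:energy}, $\norm{W_t}^2$ is integrable over $[0,\infty)$. Therefore
\begin{equation}\label{eq:length}
\ell(t):=\int_t^{t+1}\norm{W_s}\dd s
\le\Big(\int_t^{t+1}\norm{W_s}^2\dd s\Big)^{1/2}\longrightarrow0
\qquad\text{as }t\to\infty.
\end{equation}

\begin{lemma}\label{lem:taylor}
Let $\varepsilon,L\ge0$ be such that
\begin{equation}\label{eq:epsL}
|\nabla\V(x)-\nabla\V(y)|\le\varepsilon+L|x-y|\qquad\text{for all }x,y\in\R^d,
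\end{equation}
and put $K=1+2\norm{\psi}_\infty+L$. Then for $t\ge0$ and $0<h\le1$,
\[
\Big\|W_t-\frac h2F_t\Big\|\le\frac{\varepsilon h}{2}+\frac Kh\,\ell(t).
\]
\end{lemma}

\begin{proof}
Let $s\in[t,t+1]$, so that $\norm{R_s-R_t}\le\ell(t)$. For any $u$, the function
$z\mapsto\int|[u]|\dd f_0(z')$ is bounded by $|u(z)|+\norm u$ and thus has norm at
most $2\norm u$. With $u=W_s$ and $u=R_s-R_t$, this gives
\[
\norm{A_s}\le2\norm{\psi}_\infty\norm{W_s},\qquad
\norm{F_s-F_t}\le\varepsilon+2L\,\ell(t).
\]
By \eqref{eq:char}, Taylor's formula for $R_{t+h}$ can be written as
\[
hW_t-\frac{h^2}{2}F_t=R_{t+h}-R_t+\int_t^{t+h}(t+h-s)\,(A_s+F_s-F_t)\dd s.
\]
The right-hand side has norm at most
$\ell(t)+2\norm{\psi}_\infty\ell(t)+\frac{h^2}{2}\big(\varepsilon+2L\,\ell(t)\big)$.
Now divide by $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M=\norm{\nabla\V}_\infty$. Then $\norm{F_t}\le M$, and \eqref{eq:epsL} holds
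with $\varepsilon=2M$ and $L=0$. Lemma~\ref{lem:taylor} and \eqref{eq:length} give
$\limsup_{t\to\infty}\norm{W_t}\le\frac32Mh$ for every $h\in(0,1]$, which proves
\eqref{eq:vel}.

Now let $\nabla\V$ be uniformly continuous and let $\varepsilon>0$. Choose
$\delta>0$ such that $|\nabla\V(x)-\nabla\V(y)|\le\varepsilon$ for
$|x-y|\le\delta$. Then \eqref{eq:epsL} holds with $L=2M/\delta$. Since
$\norm{W_t}\to0$, the lemma with $h=1$ gives
$\limsup_{t\to\infty}\norm{F_t}\le\varepsilon$, which proves \eqref{eq:force}.
\end{proof}

This completes the proof of the main theorem. For the stability theorem we use the
functional from \cite[Notation 3.5]{DHJT}, namely
\[
P(t)=\langle R_t,W_t\rangle+Q(t),\qquad Q(t)=\frac12\iint\Psi(|[R_t]|),\qquad
\Psi(x)=\int_0^xy\,\psi(y)\dd y.
\]
We have $Q'(t)=\langle A_t,R_t\rangle$ by \eqref{eq:sym}, and
$\lpsi x^2\le2\Psi(x)\le\norm{\psi}_\infty x^2$. Consequently,
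\begin{equation}\label{eq:P}
P'(t)=\norm{W_t}^2-\langle F_t,R_t\rangle,\qquad
\lpsi\norm{R_t}^2\le2Q(t)\le\norm{\psi}_\infty\norm{R_t}^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Fix $T>0$ and let $t$ maximize $\norm{R_t}^2=\int|r|^2\dd f_t$ over $[0,T]$. It
suffices to prove \eqref{eq:mom} at this $t$, and we may assume $\norm{R_t}>m$
because $\norm{\psi}_\infty\ge\lpsi$. Then $t>0$, and maximality implies
$\langle R_t,W_t\rangle\ge0$. Let $s$ be the last time before $t$ with
$\norm{R_s}=m$. For $\tau\in[s,t]$ we have $\norm{R_\tau}\ge r_0$, hence
$\langle F_\tau,R_\tau\rangle\ge0$ by \eqref{eq:attr} and \eqref{eq:sym}. Now
\eqref{eq:P} and \eqref{eq:energy} yield
\[
\frac{\lpsi}{2}\norm{R_t}^2\le P(t)\le P(s)+\int_s^t\norm{W_\tau}^2\dd\tau
\le m\sqrt{2E}+\frac{\norm{\psi}_\infty}{2}\,m^2+\frac{E}{\lpsi},
\]
which is \eqref{eq:mom}.

Let $p\in[1,2)$ and $t_n\to\infty$. By \eqref{eq:mom} and \eqref{eq:energy}, the
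second moments of $f_{t_n}$ are bounded. By Prokhorov's theorem, a subsequence, not
relabelled, converges narrowly to some $f_\infty\in\calP_2$. The $p$-th moments
converge by uniform integrability, and these two facts together are equivalent to
convergence in $\calW_p$ \cite[Theorem 6.9]{Villani}. It remains to show that
$f_\infty\in\mathcal L$.

By \eqref{eq:vel}, $f_\infty=g\otimes\delta_{\bar v}$ for some
$g\in\calP_2(\R^d)$. Let $g_n$ be the position marginal of $f_{t_n}$. For each
$\varepsilon>0$ and the corresponding $L$, \eqref{eq:epsL} gives
$|\nabla\V*g_n-\nabla\V*g|\le\varepsilon+L\,\calW_1(g_n,g)$. Thus $\nabla\V*g_n$
converges uniformly to the bounded continuous function $\nabla\V*g$, and
\eqref{eq:force} implies
\[
\int|\nabla\V*g|\dd g=\lim_{n\to\infty}\int|\nabla\V*g_n|\dd g_n=0.
\]
By continuity, $\nabla\V*g$ vanishes on $\supp g$.
\end{proof}

\begin{remark}
If $\nabla\V$ is globally Lipschitz, as for the regularized Morse potential studied
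in \cite{DHJT}, Lemma~\ref{lem:taylor} applies with $\varepsilon=0$. Combining
$h=1$ and $h=\frac12$ gives $\norm{W_t}\le5K\ell(t)$ and
$\norm{F_t}\le12K\ell(t)$. By \eqref{eq:energy} and \eqref{eq:length},
\[
\norm{W_t}^2+\norm{F_t}^2\le\frac{169K^2}{\lpsi}\big(\calH(f_t)-\calH(f_{t+1})\big).
\]
In this case $\nabla\calH(f_t)$ is therefore square integrable in time, with
$\int_0^\infty(\norm{W_t}^2+\norm{F_t}^2)\dd t\le169K^2E/\lpsi$.
\end{remark}

Finally, we show that hypotheses 1--3 alone do not imply \eqref{eq:force}.

\begin{example}
Let $d=1$ and $\psi\equiv1$. For two particles of mass $\frac12$ with positions
$\pm x/2$ and velocities $\pm u/2$, equation \eqref{eq:pde} reduces to $x'=u$,
$u'=-u-\V'(x)$. Put
\[
u(t)=\frac{2+\sin\big((1+t)^2\big)}{1+t},\qquad x(t)=1+\int_0^tu(s)\dd s.
\]
Then $x$ is a diffeomorphism from $[0,\infty)$ onto $[1,\infty)$. Define
\[
\V(x(t))=-\frac12u(t)^2-\int_0^tu(s)^2\dd s
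\]
and extend $\V$ to a smooth even function on $\R$. Differentiation gives
$\V'(x(t))=-u'(t)-u(t)$, so $(x,u)$ is a solution. Since $u$ and $u'$ are bounded
and $u\in L^2(0,\infty)$, both $\V$ and $\V'$ are bounded, and hypotheses 1--3
hold. However,
$\norm{F_t}=\frac12|u'(t)+u(t)|=|\cos((1+t)^2)|+o(1)$ does not converge.
\end{example}

\end{document}
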